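# Sharp Parameter Conditions for Proximal-Type Algorithms with Bregman Distance

Claude

*Autonomous unpublished manuscript*

We study how small the proximal parameters $\lambda_n$ may be in the shrinking projection method for monotone operators on a reflexive, smooth, strictly convex Banach space. In weakly locally uniformly convex spaces we prove convergence to the generalized projection onto the solution set under a series condition that can allow $\lambda_n\to0$. The convergence is weak, and it is strong under the Kadec–Klee property. In every infinite-dimensional $L^p$ space, $1<p<\infty$, with gauge $t^{p-1}$, the method converges for all consistent monotone problems if and only if $\sum\lambda_n^{\max\{2,p/(p-1)\}}=\infty$. If the space is not weakly locally uniformly convex, then every parameter sequence fails for some convex minimization problem.

## 1. Introduction

Throughout, $X$ is a real Banach space that is **reflexive, smooth and strictly convex**. A *gauge* is a continuous strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Put $\Phi(t)=\int_0^t\varphi$. The duality mapping $J_\varphi$ is the Gâteaux derivative of $\Phi(\|\cdot\|)$, and we write $J$ when $\varphi(t)=t$. The associated *Bregman distance* is
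$$D(x,y)=\Phi(\|x\|)-\Phi(\|y\|)-\langle x-y,J_\varphi y\rangle .$$

Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The *generalized projection* $\Pi^f_K(u)$ is the minimizer of $D(\cdot,u)+f$ on $K$. Given a nonempty closed convex set $C$, mappings $T_n:C\to C$ and $u\in X$, put $C_0=C$ and
$$x_n=\Pi^f_{C_n}(u),\qquad y_n=T_nx_n,\qquad C_{n+1}=\{z\in C_n:\langle z-y_n,J_\varphi x_n-J_\varphi y_n\rangle\le0\}.\tag{1}$$

Kuo and Sahu [1, Theorem 28] obtained strong convergence of (1) when $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, $f$ is nonnegative and finite on $C$, and the $T_n$ are $\varphi$-firmly nonexpansive with property $(\mathcal A)$, recalled in Section 4. Their applications include the resolvents
$$T_n=(J_\varphi+\lambda_nA)^{-1}J_\varphi\tag{2}$$
of a monotone operator $A$, with $\lambda_n$ constant or, in Hilbert spaces, $\lambda_n\to\infty$.

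Projection steps of this kind were used for the proximal point method by Solodov and Svaiter [2] and by Kamimura and Takahashi [3]. The nested sets are due to Takahashi, Takeuchi and Kubota [4]. Kimura and Takahashi [5] treated relatively nonexpansive mappings in reflexive, strictly convex spaces with the Kadec–Klee property and a Fréchet differentiable norm. Reich and Sabach [6] used Legendre functions that are uniformly Fréchet differentiable and totally convex on bounded sets. For recent accounts see [7, Theorem 5.3] and [8]. The convergence theorems for (1)–(2) known to us keep $\lambda_n$ away from zero, at least along a subsequence. For the ordinary proximal point method in Hilbert space, Brézis and Lions [9] proved weak convergence when $\sum\lambda_n^2=\infty$.

We replace property $(\mathcal A)$ by a condition on summable residuals and obtain a theorem containing [1, Theorem 28]. For resolvents of monotone operators that have a zero and satisfy the usual range condition, we prove the following.

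1. If $X$ is weakly locally uniformly convex, the method converges weakly to the projection onto $A^{-1}0$ whenever $\limsup\lambda_n>0$ or a series built from a directional modulus of smoothness diverges. The convergence is strong under the Kadec–Klee property (Theorem 11).
2. In infinite-dimensional $L^p$, $1<p<\infty$, with $\varphi(t)=t^{p-1}$, it converges to that projection for all such operators exactly when $\sum\lambda_n^{\max\{2,p'\}}=\infty$, where $p'=p/(p-1)$ (Theorem 15).
3. For $\varphi(t)=t$, a parameter sequence works in all uniformly convex, uniformly smooth spaces exactly when $\limsup\lambda_n>0$. Yet each such space has a null sequence that works (Theorem 15 and Corollary 12).
4. If $X$ is not weakly locally uniformly convex, no parameter sequence works for all such operators, whatever the gauge (Theorem 17).

Section 2 collects preliminaries. Section 3 concerns the Bregman distance and generalized projections, and Section 4 concerns firmly nonexpansive mappings and resolvents. The convergence theorems are in Section 5 and their converses in Section 6.

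## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $B_X$, $S_X$ for the unit ball and sphere.

The space $X$ is *weakly locally uniformly convex* (WLUR) if $x,z_n\in S_X$ and $\|x+z_n\|\to2$ imply $z_n\rightharpoonup x$. It is *locally uniformly convex* (LUR) if they imply $z_n\to x$. It has the *Kadec–Klee property* if $z_n\rightharpoonup x$ and $\|z_n\|\to\|x\|$ imply $z_n\to x$. Thus LUR is equivalent to WLUR together with the Kadec–Klee property.

The mapping $J_\varphi:X\to X^*$ is a strictly monotone bijection, and $J_\varphi(rw)=\varphi(r)Jw$ for $w\in S_X$, $r\ge0$. Both $J_\varphi$ and its inverse are norm-to-weak continuous; see [10].

**Lemma 1** (Šmulian). *If $e\in S_X$, $g_n\in B_{X^*}$ and $\langle e,g_n\rangle\to1$, then $g_n\rightharpoonup Je$.*

*Proof.* Every weak cluster point of $\{g_n\}$ norms $e$, and $X$ is smooth. ∎

**Lemma 2** (see [11, Theorem 3.11]). *If $A:X\to2^{X^*}$ is maximal monotone and $\lambda>0$, then $J_\varphi+\lambda A$ is surjective.*

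## 3. Bregman Distance and Generalized Projections

We shall use the three-point identity
$$D(z,x)=D(z,y)+D(y,x)+\langle y-z,J_\varphi x-J_\varphi y\rangle\tag{3}$$
and the decomposition into two nonnegative terms
$$D(x,z)=\int_{\|x\|}^{\|z\|}\big(\varphi(\|z\|)-\varphi(t)\big)\,dt+\big(\|x\|\varphi(\|z\|)-\langle x,J_\varphi z\rangle\big).\tag{4}$$

**Proposition 3.** *If $D(x,z_n)\to0$, then $\|z_n\|\to\|x\|$ and $J_\varphi z_n\rightharpoonup J_\varphi x$. Moreover, $z_n\rightharpoonup x$ if $X$ is WLUR, and $z_n\to x$ if $X$ is LUR.*

*Proof.* The integral in (4) increases strictly as $\|z\|$ moves away from $\|x\|$. Hence $\|z_n\|\to\|x\|$, which settles the case $x=0$. Otherwise put $e=x/\|x\|$ and $w_n=z_n/\|z_n\|$ for large $n$. The second term of (4) gives $\langle e,Jw_n\rangle\to1$. Therefore $Jw_n\rightharpoonup Je$ and $\|e+w_n\|\ge\langle e+w_n,Jw_n\rangle\to2$. The assertions follow. ∎

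**Proposition 4.** *Let $K$ be closed and convex with $K\cap\operatorname{dom}f\neq\emptyset$, and put $G=D(\cdot,u)+f$. Then $G$ has a unique minimizer $x$ on $K$. It is characterized among the points of $K\cap\operatorname{dom}f$ by*
$$\langle z-x,J_\varphi u-J_\varphi x\rangle\le f(z)-f(x)\qquad(z\in K),\tag{5}$$
*and it satisfies*
$$D(z,x)\le G(z)-G(x)\qquad(z\in K).\tag{6}$$

*Proof.* The function $G$ is weakly lower semicontinuous and strictly convex on its domain. It is coercive, because $f$ has a continuous affine minorant and $\Phi(t)/t\to\infty$. So the minimizer exists and is unique. Compare $x$ with $x+t(z-x)$, use convexity of $f$, and let $t\downarrow0$. This gives (5). By (3), inequalities (5) and (6) are equivalent, and (6) implies minimality. ∎

## 4. $\varphi$-Firmly Nonexpansive Mappings and Resolvents

A mapping $T:C\to C$ is *$\varphi$-firmly nonexpansive* if
$$\langle Tx-Ty,(J_\varphi x-J_\varphi Tx)-(J_\varphi y-J_\varphi Ty)\rangle\ge0\qquad(x,y\in C).\tag{7}$$
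Its fixed point set is denoted by $F(T)$. The hypothesis called property $(\mathcal A)$ in [1, Theorem 28] is that $z_n-T_nz_n\to0$ implies $z_n-Tz_n\to0$ for every bounded sequence $\{z_n\}$ in $C$.

**Definition 5.** Let $\emptyset\ne F\subset C$. The sequence $\{T_n\}$ has *property $(\Sigma)$ with respect to $F$* if the following hold.

(a) $\langle z-T_nx,J_\varphi x-J_\varphi T_nx\rangle\le0$ for all $z\in F$, $x\in C$ and $n$.

(b) A point $z\in C$ belongs to $F$ whenever some sequence $\{z_n\}$ in $C$ satisfies
$$D(z,z_n)\to0,\qquad D(z,T_nz_n)\to0,\qquad\sum_nD(T_nz_n,z_n)<\infty.\tag{8}$$

**Proposition 6.** *Let $X$ be LUR. Let $T$ and all $T_n$ be $\varphi$-firmly nonexpansive, with $F(T)=\bigcap_nF(T_n)\neq\emptyset$. Then property $(\mathcal A)$ implies property $(\Sigma)$ with respect to $F(T)$.*

*Proof.* Part (a) follows from (7). Assume (8). Proposition 3 gives $z_n\to z$ and $T_nz_n\to z$. By $(\mathcal A)$, $Tz_n\to z$, so $J_\varphi z_n-J_\varphi Tz_n\rightharpoonup0$. Passing to the limit in (7) for the pair $z_n,z$ gives $\langle z-Tz,J_\varphi z-J_\varphi Tz\rangle\le0$. Hence $Tz=z$. ∎

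Now let $A:X\to2^{X^*}$ be monotone and satisfy the range condition
$$\operatorname{dom}A\subset C\subset\bigcap_{\lambda>0}J_\varphi^{-1}\operatorname{ran}(J_\varphi+\lambda A).\tag{9}$$
Then $R_\lambda=(J_\varphi+\lambda A)^{-1}J_\varphi$ is a single-valued self-mapping of $C$. By Lemma 2, condition (9) holds when $A$ is maximal monotone and $\operatorname{dom}A\subset C$. The parameters $\lambda_n$ are always positive.

**Definition 7.** For $w\in X$, $r>0$, $0\le s\le1$ and $t\ge0$, put
$$\rho_{w,r}(s)=\sup_{\|y\|\le r}D\big(y+s(y-w),y\big),\qquad \rho^*_{w,r}(t)=\sup_{0\le s\le1}\big(st-\rho_{w,r}(s)\big).$$
The sequence $\{\lambda_n\}$ satisfies *condition* (S) if
$$\sum_n\rho^*_{w,r}(\varepsilon\lambda_n)=\infty\qquad\text{for all }w\in X,\ r>0,\ \varepsilon>0.$$

**Proposition 8.** *Let $X$ be WLUR, and let $A$ be monotone with (9) and $A^{-1}0\ne\emptyset$. If $\limsup\lambda_n>0$ or (S) holds, then $\{R_{\lambda_n}\}$ has property $(\Sigma)$ with respect to $A^{-1}0$.*

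*Proof.* Part (a) follows from monotonicity. Assume (8), and put
$$y_n=R_{\lambda_n}z_n,\qquad a_n=J_\varphi z_n-J_\varphi y_n\in\lambda_nAy_n.$$
By Proposition 3, $y_n\rightharpoonup z$ and $a_n\rightharpoonup0$.

Suppose $0\notin Az$. Put $w=R_1z$ and $w^*=J_\varphi z-J_\varphi w\in Aw$. Then $w\ne z$, so $2\varepsilon:=\langle z-w,w^*\rangle>0$. For large $n$, monotonicity gives
$$\langle y_n-w,a_n\rangle\ge\lambda_n\langle y_n-w,w^*\rangle\ge\varepsilon\lambda_n.\tag{10}$$
By (3) and (8), $\langle y_n-z,a_n\rangle\to0$. Thus the left side of (10) tends to zero, and $\lambda_n\to0$. This excludes the first hypothesis.

Let $r=\sup\|y_n\|+1$. Apply (3) to the inequality $D(y_n+s(y_n-w),z_n)\ge0$, with $y_n$ as the intermediate point. Using (10), we obtain
$$D(y_n,z_n)\ge s\langle y_n-w,a_n\rangle-\rho_{w,r}(s)\ge s\varepsilon\lambda_n-\rho_{w,r}(s).$$
Hence $D(y_n,z_n)\ge\rho^*_{w,r}(\varepsilon\lambda_n)$ for large $n$. By (8), condition (S) fails too. ∎

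**Remark 9.** Property $(\mathcal A)$ excludes null parameter sequences in all nontrivial cases. Let $X$ be LUR, $A^{-1}0\ne\emptyset$ and $\lambda_n\to0$. Suppose $z^*\in Az$ and $0\notin Az$. The points $y_n=R_{\lambda_n}z$ are bounded, by (3), (4) and Definition 5(a). Also
$$D(z,y_n)\le\langle z-y_n,J_\varphi z-J_\varphi y_n\rangle\le\lambda_n\langle z-y_n,z^*\rangle\to0.$$
So $R_{\lambda_n}z\to z$. The constant sequence $z$ violates $(\mathcal A)$ for every $T$ with $F(T)=A^{-1}0$.

## 5. Convergence Theorems

The idea of identifying the limit through $\bigcap_nC_n$ in the next proof comes from [5].

**Theorem 10.** *Let $\{T_n\}$ have property $(\Sigma)$ with respect to $F$, and let $F\cap\operatorname{dom}f\ne\emptyset$. Then $\bar x=\Pi_F^f(u)$ exists and is unique, the scheme (1) is well defined, and*
$$x_n\rightharpoonup\bar x,\qquad D(\bar x,x_n)\to0.$$
*If $X$ has the Kadec–Klee property, then $x_n\to\bar x$.*

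*Proof.* Put $G=D(\cdot,u)+f$.

*Step 1. The sequence is well defined.* By Definition 5(a) and induction, each $C_n$ is closed, convex and contains $F$. So Proposition 4 applies to each $C_n$ and to $C_\infty=\bigcap_nC_n$. Let $\bar x=\Pi^f_{C_\infty}(u)$.

*Step 2. It converges weakly to $\bar x$.* The numbers $G(x_n)$ increase and do not exceed $G(\bar x)$. Thus $\{x_n\}$ is bounded. Any weak cluster point $z$ lies in $C_\infty$ and satisfies $G(z)\le\lim G(x_n)\le G(\bar x)$. Hence $x_n\rightharpoonup\bar x$ and $G(x_n)\to G(\bar x)$. By (6), $D(\bar x,x_n)\to0$.

*Step 3. The limit belongs to $F$.* For $z\in C_{n+1}$, identity (3) gives
$$D(z,y_n)+D(y_n,x_n)\le D(z,x_n).$$
Taking $z=\bar x$ yields $D(\bar x,y_n)\to0$. Taking $z=x_{n+1}$ and using (6) yields
$$D(y_n,x_n)\le G(x_{n+1})-G(x_n).$$
So (8) holds, and $\bar x\in F$. Since $F\subset C_\infty$, the point $\bar x$ is the unique minimizer of $G$ on $F$.

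Finally, $\|x_n\|\to\|\bar x\|$ by Proposition 3, which gives the last assertion. ∎

Proposition 8 and Theorem 10 give our result for resolvents.

**Theorem 11.** *Let $X$ be WLUR. Let $A$ be monotone with (9), and suppose $A^{-1}0\cap\operatorname{dom}f\ne\emptyset$. If $\limsup\lambda_n>0$ or (S) holds, then (1)–(2) converges weakly to $\Pi^f_{A^{-1}0}(u)$. The convergence is strong if $X$ also has the Kadec–Klee property.*

**Corollary 12.** *Let $X$ be LUR, and let $A$ and $f$ be as in Theorem 11.*

(a) *Let $1<\nu\le2$. Suppose that for every $R>0$ there is $K_R$ such that*
$$D(y+v,y)\le K_R\|v\|^\nu\qquad(\|y\|,\|v\|\le R).\tag{11}$$
*If $\sum\lambda_n^{\nu/(\nu-1)}=\infty$, then $x_n\to\Pi^f_{A^{-1}0}(u)$.*

(b) *If $X$ is uniformly smooth, there is a sequence $\lambda_n\to0$, depending only on $X$ and $\varphi$, for which the same conclusion holds.*

*Proof.* (a) We have $\rho_{w,r}(s)\le Ks^\nu$ for some $K\ge1$. For $t\le1$, take $s=(t/2K)^{1/(\nu-1)}$. Since $\rho^*_{w,r}$ is nondecreasing, this gives $\rho^*_{w,r}(t)\ge c\min\{t,1\}^{\nu/(\nu-1)}$ with $c>0$. So (S) holds.

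(b) Here $J_\varphi$ is uniformly continuous on bounded sets. Therefore
$$\rho_k(s):=\sup\{D(y+sv,y):\|y\|\le k,\ \|v\|\le2k\}=o(s),$$
and its conjugate $\rho_k^*$, formed as in Definition 7, is positive on $(0,\infty)$. For $k=1,2,\dots$, let $\lambda_n=1/k$ on a block of at least $1/\rho_k^*(k^{-2})$ consecutive indices. Each block with $k\ge\max\{r,\|w\|,1/\varepsilon\}$ contributes at least $1$ to the series in (S). ∎

**Remark 13.** By Proposition 6, Theorem 10 contains [1, Theorem 28]. Uniform convexity becomes local uniform convexity, uniform Gâteaux differentiability becomes smoothness, and $f$ need not be nonnegative or finite on $C$. The assertion $f(x_n)\to0$ used in [1], which fails for $f\equiv1$, is not needed. By Remark 9, the null sequences in Corollary 12 lie outside the scope of $(\mathcal A)$.

For $\varphi(t)=t$, estimate (11) holds when the modulus of smoothness has power type $\nu$; see [12]. In Hilbert space, the passage from square-summable residuals to the condition $\sum\lambda_n^2=\infty$ is the idea of Brézis and Lions [9].

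## 6. Necessity of the Hypotheses

Call $\{\lambda_n\}$ *admissible* for $(X,\varphi)$ if (1)–(2), with $f=0$, converges weakly to $\Pi^0_{A^{-1}0}(u)$ for every $C$, every $u\in C$, and every monotone $A$ with (9) and $A^{-1}0\ne\emptyset$. In each example below, $f=0$ and the iterates converge *strongly to a point that is not a zero of $A$*.

### 6.1. The parameters

**Theorem 14.** *Let $1<p<\infty$ and $\varphi(t)=t^{p-1}$. Let $X=Y\oplus_p\ell^p$, where $Y$ is reflexive, smooth and strictly convex. Fix $\xi,\eta\in Y^*$ with $\eta\ne0$. Using the duality mapping of $Y$, put*
$$v(\sigma)=J_\varphi^{-1}(\xi-\sigma\eta),\qquad\omega(\sigma)=\langle v(0)-v(\sigma),\eta\rangle .$$
*Suppose $\sum\lambda_n\omega(\lambda_n)<\infty$. Then there are a maximal monotone operator $A$ with a zero and a point $u\in X$ such that (1)–(2), with $C=X$ and $f=0$, converges strongly to a point outside $A^{-1}0$.*

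*Proof.* The function $\omega$ is strictly increasing and $\omega(0)=0$. In particular, $\{\lambda_n\}$ is bounded. Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. The duality mapping of $X$ acts separately on $Y$ and, through $\psi$, on each coordinate of $\ell^p$.

Let $e_1,e_2,\dots$ be the unit vectors. For $z=(z_Y,\sum z_ke_k)$, put $\alpha(z)=\langle z_Y-v(0),\eta\rangle$. We construct $x_n,y_n,b_n$ with
$$J_\varphi x_n-J_\varphi y_n=\lambda_nb_n,\tag{12}$$
and write $H_n(z)=\langle z-y_n,b_n\rangle$. The pairs $(y_n,b_n)$ and $(y_m,b_m)$ are monotonically related exactly when $H_n(y_m)+H_m(y_n)\le0$.

*Step 1. The iterations $n\ge2$.* Put $\theta=1/10$, and choose $L$ so large that
$$1-\frac1{2L}\ge(1-\theta)^{p-1},\qquad L\theta^{p-1}(1-\theta)\ge2.$$
For $n\ge2$, put
$$\omega_n=\omega(\lambda_n),\qquad c_n=\lambda_n\omega_n,\qquad s_n=\big(L(c_n+c_{n+1})\big)^{1/p}.$$
Then $s=\sum_{n\ge2}s_ne_n$ belongs to $\ell^p$.

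Let $P_2=r_2=0$; terms containing these numbers are understood to vanish. For $n\ge3$, define $P_n$ and $r_n$ by
$$P_n=\frac{\omega_n}{2s_{n-1}},\qquad\psi(s_{n-1}-r_n)=\psi(s_{n-1})-\lambda_nP_n.$$
Since $\lambda_nP_n\le\psi(s_{n-1})/(2L)$, we have $0\le r_n\le\theta s_{n-1}$ and $P_nr_n\le\theta\omega_n/2$.

For $n\ge2$ we have $\lambda_n(\omega_n+P_nr_n)\le2s_n^p/L$. The intermediate value theorem therefore gives $t_n\in(0,\theta s_n]$ with
$$\psi(t_n)(s_n-t_n)=\lambda_n(\omega_n+P_nr_n).$$
Put $Q_n=\psi(t_n)/\lambda_n$. Then
$$Q_n(s_n-t_n)=\omega_n+P_nr_n,\qquad\omega_n\le Q_ns_n\le\tfrac76\omega_n.\tag{13}$$

Define
$$x_n=\Big(v(0),\sum_{2\le k<n}s_ke_k\Big),\qquad b_n=(\eta,\ P_ne_{n-1}-Q_ne_n),$$
$$y_n=\Big(v(\lambda_n),\sum_{2\le k<n}s_ke_k-r_ne_{n-1}+t_ne_n\Big).$$
Then (12) holds, and $x_n\to x_\infty:=(v(0),s)$. By (13),
$$H_n(z)=\alpha(z)+P_n(z_{n-1}-s_{n-1})-Q_n(z_n-s_n).\tag{14}$$
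For $2\le n<m$, it follows that $H_n(x_m)=0$ and
$$H_n(y_m)\le-\omega_m+\tfrac7{60}\omega_n,\qquad H_m(y_n)\le-\omega_n-\tfrac9{20}\omega_m+\tfrac76\omega_m.$$
The sum of the last two bounds is negative. So the pairs $(y_n,b_n)$, $n\ge2$, form a monotone set.

*Step 2. The iteration $n=1$ and two further pairs.* Fix $\tau>\sup\lambda_n$. Put $d=\omega(\tau)$, $\gamma=2\tau/\lambda_1$ and
$$\tilde s=(1+2\gamma)s-(1+\gamma)de_1.$$
Define
$$x_1=(v(2\tau),\tilde s),\qquad y_1=(v(0),\tilde s),\qquad b_1=(-\gamma\eta,0),$$
$$w=\big(v(\tau),(1+2\gamma)s-de_1\big),\qquad w^*=(0,e_1).$$
Then (12) holds for $n=1$, and $H_1=-\gamma\alpha$. By (13) and (14),
$$H_n(z)\le\alpha(z)-\gamma\omega_n\qquad(n\ge2,\ z\in\{x_1,y_1,w\}).\tag{15}$$

We claim that
$$M=\{(y_n,b_n):n\ge1\}\cup\{(y_1,0),(w,w^*)\}$$
is monotone. For $n\ge2$, inequality (15) gives
$$H_n(y_1)+H_1(y_n)\le0,\qquad H_n(y_1)\le0,\qquad \langle y_n-w,b_n-w^*\rangle=-H_n(w)-d\ge0.$$
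The remaining nontrivial checks are
$$\langle y_1-w,b_1-w^*\rangle=0,\qquad\langle y_1-w,-w^*\rangle=\gamma d>0.$$

*Step 3. The iteration $n=0$.* For $\sigma>2\tau$, put $u=x_0=(v(\sigma),0)$ and $y_0=x_1$, and define $b_0$ by (12). The set
$$S=\{x_n:n\ge2\}\cup\{y_n:n\ge1\}\cup\{w\}$$
is bounded, and $\alpha\ge-d$ on $S$. Hence, with a constant $K$ independent of $\sigma$,
$$\lambda_0H_0(z)\le-(\sigma-2\tau)\big(\omega(2\tau)-d\big)+K\qquad(z\in S).$$
By (15), the numbers $\langle z-y_0,z^*\rangle$, $(z,z^*)\in M$, are bounded below. So for large $\sigma$ we have $H_0<0$ on $S$, and $M\cup\{(y_0,b_0)\}$ is monotone.

Let $A$ be a maximal monotone extension of this set. Then $0\in Ay_1$, and $y_n=R_{\lambda_n}x_n$ for all $n$. Since $\langle x_\infty-w,w^*\rangle=d>0$, monotonicity excludes $0\in Ax_\infty$.

*Step 4. The points $x_n$ are the iterates.* Put $C_n=\{z:H_k(z)\le0\text{ for }k<n\}$. By (5), $x_0$ and $x_1$ are the projections of $u$ onto $C_0$ and $C_1$.

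Let $n\ge2$. Then $H_0(x_n)<0$ and $H_k(x_n)=0$ for $1\le k<n$. Set $\mu_n=0$ and define
$$\mu_k=\frac{\psi(s_k)+\mu_{k+1}P_{k+1}}{Q_k}\quad(k=n-1,\dots,2),\qquad\mu_1=\frac1\gamma\Big(\sigma+\sum_{2\le k<n}\mu_k\Big).$$
These numbers are nonnegative, and
$$J_\varphi u-J_\varphi x_n=\sum_{1\le k<n}\mu_kb_k.$$
Thus (5) holds on $C_n$, and $x_n=\Pi^0_{C_n}(u)$. ∎

**Theorem 15.**

(a) *Let $X=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $\varphi(t)=t^{p-1}$. Then $\{\lambda_n\}$ is admissible if and only if*
$$\sum_n\lambda_n^{\max\{2,p'\}}=\infty.$$
*In that case the convergence is strong. In particular, in an infinite-dimensional Hilbert space with $\varphi(t)=t$, the exact condition is $\sum\lambda_n^2=\infty$.*

(b) *Let $\varphi(t)=t$. A sequence $\{\lambda_n\}$ is admissible in every uniformly convex, uniformly smooth space if and only if $\limsup\lambda_n>0$.*

*Proof.* (a) The Hölder or local Lipschitz continuity of $\psi$, together with Hölder's inequality, gives (11) with $\nu=\min\{2,p\}$. So Corollary 12 proves sufficiency.

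For necessity, take $Y=\mathbb R$ and $\eta=1$ in Theorem 14. If $\xi=0$, then $\sigma\omega(\sigma)=\sigma^{p'}$. If $\xi=1$, then $\sigma\omega(\sigma)=O(\sigma^2)$ as $\sigma\downarrow0$. This proves necessity in $\ell^p$.

In $L^p(\mu)$, choose infinitely many disjoint sets of finite positive measure. Their normalized indicators span copies of $\ell^p$ in $L^p$ and of $\ell^{p'}$ in $L^{p'}$. These copies preserve the pairing and the duality mapping. Every identity and inequality in the preceding proof therefore remains valid, and we take the maximal monotone extension in $L^p(\mu)$.

(b) Sufficiency follows from Theorem 11. Suppose $\lambda_n\to0$. Put $N(t)=\#\{n:2\lambda_n\ge t\}$ for $t>0$, and
$$m(t)=c\int_0^{|t|}\!\int_0^re^{-N(s)}\,ds\,dr,$$
where $c$ is chosen so that $m(1)=1$. The function $m$ is even, strictly convex and continuously differentiable. Also
$$m(2\lambda_n)\le 4c\lambda_n^2e^{-N(2\lambda_n)}.$$
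The number $N(2\lambda_n)$ is at least the rank of $\lambda_n$ in the decreasing rearrangement of the sequence. Hence $\sum m(2\lambda_n)<\infty$.

Let $Y^*$ be $\mathbb R^2$ with unit ball $\{(a,b):m(a)+m(b)\le1\}$. This norm is smooth and strictly convex, so $Y\oplus_2\ell^2$ is uniformly convex and uniformly smooth. Convexity of $m$ gives $\|(1,t)\|\le1+m(t)$.

Take $\xi=(1,0)$, $\eta=(0,1)$ and $k(\sigma)=\frac12\|\xi-\sigma\eta\|^2$. Then $k$ is even and convex, and $\omega=k'$. For $\sigma\ge0$,
$$\sigma\omega(\sigma)\le k(2\sigma)-k(0)\le m(2\sigma)+\tfrac12m(2\sigma)^2.$$
Theorem 14 now applies with $p=2$. ∎

### 6.2. The space

Suppose that $X$ is not WLUR. By reflexivity and strict convexity, there are $e,d_j\in S_X$ and $0<\delta<1/4$ such that, with $e^*=Je$,
$$\|e+d_j\|\to2,\qquad\langle d_j,e^*\rangle\le1-4\delta.\tag{16}$$
In particular, $X$ is infinite-dimensional. The next lemma produces points near $e$ that an arbitrarily small dual step sends far from $e$.

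**Lemma 16.** *Let $v\in\ker e^*$, and let $E$ be a finite-dimensional subspace containing $e$ and $v$. There are $w_k,z_k\in S_X$, $\hat b_k\in X^*$, positive null sequences $s_k,\hat\sigma_k$, and $\theta_k\in(0,1)$ with $\theta_k\to1$, such that:*

(a) $w_k=e+s_kv+o(s_k)$;

(b) *$\hat b_k=e^*$ on $E$, $\ \|\hat b_k-Jw_k\|\to0$, and $\langle w_k,\hat b_k-e^*\rangle>0$;*

(c) $Jw_k-\hat\sigma_k\hat b_k=\theta_kJz_k$;

(d) *$\langle z_k,e^*\rangle\le1-3\delta$, $\ \langle z_k,\hat b_k\rangle\to1$, and $(1-\langle z_k,\hat b_k\rangle)/s_k\to+\infty$.*

*Proof.* We discard finitely many indices when necessary. Put $s_k=1/k$. Smoothness gives $\|e+s_kv\|=1+\alpha_k$ with $0\le\alpha_k=o(s_k)$. Choose $t_k>0$ with $t_k=o(s_k)$ and $\alpha_k=o(t_k)$.

Let $g_j\in S_{X^*}$ norm $e+d_j$. Then $\langle e,g_j\rangle\to1$ and $\langle d_j,g_j\rangle\to1$, so $g_j\rightharpoonup e^*$. We can therefore select $d'_k$ among the $d_j$ with
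$$N_k:=\|e+s_kv+t_kd'_k\|\ge1+t_k-t_k/k.$$
Put $w_k=(e+s_kv+t_kd'_k)/N_k$. Since $N_k=1+o(s_k)$, assertion (a) holds. Moreover $t_k\langle d'_k,Jw_k\rangle\ge N_k-1-\alpha_k$, so $\langle d'_k,Jw_k\rangle\to1$.

Let $c_k\in X^*$ be a norm-preserving extension of $(e^*-Jw_k)|_E$. Then $\|c_k\|\to0$. Choose $\tau_k\to0$, $\tau_k>0$, with
$$\tau_k^2\ge\max\{s_k,\|c_k\|\},\qquad\tfrac12\tau_k^4\ge1-\langle d'_k,Jw_k\rangle.$$
Define
$$\hat b_k=(1-\tau_k)(Jw_k+c_k)+\tau_ke^*,\qquad S_k=\{z:\|z\|^2-2\langle z,Jw_k\rangle+1\le\tau_k^4\}.$$
The first two assertions of (b) are immediate. The third follows from
$$\langle w_k,\hat b_k-e^*\rangle=t_kN_k^{-1}\langle d'_k,\hat b_k-e^*\rangle$$
and (16).

The set $S_k$ is weakly compact and contains $d'_k$. Uniformly for $z\in S_k$, both $\|z\|$ and $\langle z,Jw_k\rangle$ equal $1+O(\tau_k^2)$. Consequently
$$\langle z,\hat b_k\rangle=1-\tau_k(1-\langle z,e^*\rangle)+O(\tau_k^2)\qquad(z\in S_k).\tag{17}$$

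Let $\theta_kz_k$, with $z_k\in S_X$ and $\theta_k>0$, minimize $\hat b_k$ on $S_k$. Then $\theta_k=1+O(\tau_k^2)$. Comparison with $d'_k$ in (17) gives $\langle z_k,e^*\rangle\le1-4\delta+O(\tau_k)$. Together with (17) and $s_k\le\tau_k^2$, this proves (d).

The inequality defining $S_k$ is strict at $w_k$, and $\hat b_k\ne0$. So the Lagrange multiplier rule gives (c) with $\hat\sigma_k>0$. Evaluating (c) at $z_k$ yields
$$\hat\sigma_k\langle z_k,\hat b_k\rangle=\langle z_k,Jw_k\rangle-\theta_k.$$
Hence $\hat\sigma_k\to0$ and $\theta_k<1$. ∎

**Theorem 17.** *Suppose that $X$ is not WLUR. For every gauge and every positive sequence $\{\lambda_n\}$, there are a bounded closed convex set $C$, a point $u\in C$ and a Lipschitz convex function $g:X\to\mathbb R$ with the following property. For $A=\partial(g+\iota_C)$, where $\iota_C$ is the indicator function, and $f=0$, the scheme (1)–(2) converges strongly to a point that does not minimize $g$ on $C$.*

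*Consequently, $(X,\varphi)$ has an admissible sequence if and only if $X$ is WLUR.*

*Proof.* *Step 1. Weak limits.* For each pair $(v,E)$, fix sequences as in Lemma 16, passing to a subsequence so that $z_k\rightharpoonup q(v,E)$. Let $q(v)$ be a weak cluster point of the net $\{q(v,E)\}_E$, directed by inclusion. Choose unit vectors $v_j\in\ker e^*$ with $v_j\rightharpoonup0$ and, after taking a subsequence, $q(v_j)\rightharpoonup q$. All these limits lie in $B_X$, and $e^*$ is at most $1-3\delta$ on them.

We need the following observation.

$(*)$ *Let $\langle e,b\rangle=1$ and $\langle q,b\rangle<1-2\delta$, and let $V$ be a weakly open set containing $q$. There are $b'$ arbitrarily close to $b$ in norm and $v\in\ker e^*$ such that*
$$\langle e,b'\rangle=1,\qquad\langle v,b'\rangle<0,\qquad q(v)\in V,\qquad\langle q(v),b'\rangle<1-2\delta.$$

Indeed, take $b'=b-\varepsilon(Jv_j-\langle e,Jv_j\rangle e^*)$ and $v=v_j$, first with $\varepsilon>0$ small and then with $j$ large.

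*Step 2. An inductive construction.* Choose $R>1$ with
$$R(1-2\delta)\le1-\delta,\qquad\varphi(R)\le(1+\delta)\varphi(1),$$
and put $u=Re$. We construct numbers $R>l_0>l_1>\dots>1$ and functionals $b_n$ with $\langle e,b_n\rangle=1$ and $\|b_n\|<2$. For $n\ge1$ we also construct points $x_n,y_n$ of norm less than $R$, functionals $\zeta_n$, and numbers $\mu_n,\sigma_n>0$. With $\sigma_0=\mu_1$ and $\beta_n=\langle x_n,\zeta_n\rangle$, they will satisfy, for $n\ge1$:

(i) $J_\varphi x_n-J_\varphi y_n=\sigma_nb_n$, $\ \langle y_n,b_n\rangle=l_n$, and $(\delta+4R)\sigma_n/\lambda_n<\delta\sigma_{n-1}/\lambda_{n-1}$;

(ii) $J_\varphi u-J_\varphi x_n=\mu_nb_{n-1}+\zeta_n$, $\ \langle x_n,b_{n-1}\rangle=l_{n-1}$, and $\|x_n-l_{n-1}e\|<1/n$;

(iii) $\langle x_n,b_m\rangle\le l_m$ and $\langle y_n,b_m\rangle<1-\delta$ for $0\le m<n$;

(iv) $\langle e,\zeta_n\rangle=0<\beta_n$, and $\zeta_n\le\beta_n$ at every $x_m$ and $y_m$, $m\ge1$.

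After stage $n$, put
$$\Gamma_n=\{x_1,y_1,\dots,x_n,y_n\}\cup(\{q\}\setminus\mathbb Re),$$
$$V_n=\{z:\langle z,b_m\rangle<1-2\delta\ (0\le m\le n),\ \ R\langle z,\zeta_m\rangle<\beta_m\ (1\le m\le n)\}.$$
We maintain one further condition:

(v) $b_n-e^*>0$ on $\Gamma_n$, $\ q\in V_n$, and some $v\in\ker e^*$ satisfies $\langle v,b_n\rangle<0$ and $q(v)\in V_n$.

To start, choose $l_0\in(1,R)$. If $q\notin\mathbb Re$, add to $e^*$ a small functional that vanishes at $e$ and is positive at $q$. In either case, apply $(*)$ to obtain $b_0$.

Suppose stage $n$ is complete, and take $v$ from (v). Choose $E$ containing $e,v,q$ and $\Gamma_n$, with $q(v,E)\in V_n$. Using the corresponding sequences, put
$$r_k=\frac{l_n}{\langle w_k,b_n\rangle},\qquad x^k=r_kw_k,\qquad\sigma^k=\varphi(r_k)\hat\sigma_k,\qquad\mu^k=\varphi(R)-\varphi(r_k)\langle e,Jw_k\rangle,$$
$$y^k=J_\varphi^{-1}(J_\varphi x^k-\sigma^k\hat b_k),\qquad\zeta^k=J_\varphi u-J_\varphi x^k-\mu^kb_n.$$
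Then $x^k\to l_ne$, $\sigma^k\to0$ and $\mu^k\to\mu:=\varphi(R)-\varphi(l_n)$, where $0<\mu<\delta\varphi(l_n)$. By Lemma 16(c), $y^k=r'_kz_k$ with $r'_k<r_k$ and $r'_k\to l_n$. Also
$$\zeta^k=-\varphi(r_k)\big(Jw_k-\langle e,Jw_k\rangle e^*\big)-\mu^k(b_n-e^*)\ \rightharpoonup\ -\mu(b_n-e^*).\tag{18}$$

For large $k$ we have the following.

- By (18), $\zeta^k$ vanishes at $e$ and is negative on $\Gamma_n$. In particular, $\langle q,\zeta^k\rangle\le0$.
- By Lemma 16(a), $\langle w_k,\zeta^k\rangle/s_k\to-\mu\langle v,b_n\rangle>0$. So $\langle x^k,\zeta^k\rangle>0$.
- By (18) and Lemma 16(b),(d), $\limsup\langle z_k,\zeta^k\rangle\le-3\delta\varphi(l_n)+3\mu<0$. So $\langle y^k,\zeta^k\rangle<0$.
- Since $x^k\to l_ne$, we have $\langle x^k,b_m\rangle<l_m$ for $m<n$, and $\langle x^k,\zeta_m\rangle<\beta_m$ for $1\le m\le n$.
- Since $z_k\in V_n$ and $r'_k<R$, we have $\langle y^k,b_m\rangle<1-\delta$ for $0\le m\le n$, and $\langle y^k,\zeta_m\rangle<\beta_m$ for $1\le m\le n$.
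- Since $1-\langle w_k,b_n\rangle=O(s_k)$, Lemma 16(d) gives $1<\langle y^k,\hat b_k\rangle<r_k\langle w_k,b_n\rangle=l_n$.
- The functional $\hat b_k-e^*$ is positive at $x^k$ and $y^k$ and vanishes on $\Gamma_n\cup\{q\}$. Also $\|\hat b_k\|<2$.

Fix such a $k$, large enough also for the norm bounds and the inequalities in (i) and (ii). When $n=0$, the inequality in (i) is available because $\sigma^k\to0$ and $\mu^k\to\mu>0$. Set
$$x_{n+1}=x^k,\qquad\zeta_{n+1}=\zeta^k,\qquad\mu_{n+1}=\mu^k,\qquad\sigma_{n+1}=\sigma^k.$$

It remains to restore (v). The mapping
$$y(b)=J_\varphi^{-1}(J_\varphi x_{n+1}-\sigma_{n+1}b)$$
is norm-to-weak continuous, and $\|y(b)\|$ and $\langle y(b),b\rangle$ are continuous in $b$. Thus the finitely many strict inequalities involving $\hat b_k$ and $y^k$ persist when these are replaced by $b$ and $y(b)$, for $b$ near $\hat b_k$.

First take $b=\hat b_k+\varepsilon(b_n-e^*)$ with small $\varepsilon>0$. Then $b-e^*>0$ on $\Gamma_n$ and $\langle q,b\rangle<1-2\delta$. Next apply $(*)$ with
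$$V=V_n\cap\{z:R\langle z,\zeta_{n+1}\rangle<\beta_{n+1}\},$$
making the change small enough to preserve all strict inequalities. Call the result $b_{n+1}$, and put $y_{n+1}=y(b_{n+1})$ and $l_{n+1}=\langle y_{n+1},b_{n+1}\rangle$. This completes the induction.

*Step 3. The minimization problem.* Put $x_0=u$, $y_0=x_1$ and $a_n=J_\varphi x_n-J_\varphi y_n$. Thus $a_0=\sigma_0b_0+\zeta_1$, and $a_n=\sigma_nb_n$ for $n\ge1$. Let $C$ be the closed convex hull of all $x_n$ and $y_n$. By (iv),
$$\langle z-x_n,\zeta_n\rangle\le0\qquad(z\in C,\ n\ge1).\tag{19}$$
From (i)–(iii), using (19) when $n=0$, we obtain
$$\langle x_m-y_n,a_n\rangle\le0,\qquad\langle y_m-y_n,a_n\rangle\le-\delta\sigma_n\qquad(m>n\ge0).\tag{20}$$

The numbers $\kappa_n=\sigma_n/\lambda_n$ decrease to zero by (i). As in Rockafellar's integration of cyclically monotone sets [13], we take a supremum of affine functions:
$$g(z)=\max\Big\{0,\ \sup_{n\ge0}\big[\delta\kappa_n+\lambda_n^{-1}\langle z-y_n,a_n\rangle\big]\Big\}.$$
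This function is finite, convex and Lipschitz. At $y_m$, the terms with $n<m$ are nonpositive by (20). Those with $n>m$ are at most $(\delta+4R)\kappa_n<\delta\kappa_m$. Hence
$$g(y_m)=\delta\kappa_m,\qquad a_m/\lambda_m\in\partial g(y_m).$$
The operator $A=\partial(g+\iota_C)$ is maximal monotone [13], and $y_m=R_{\lambda_m}x_m$. Since $C$ is weakly compact, $g$ attains its minimum on $C$, and this minimum is $0$.

*Step 4. The iterates and their limit.* Put
$$C_n=\{z\in C:\langle z-y_m,a_m\rangle\le0\text{ for }m<n\}.$$
By (20), $x_n\in C_n$. Condition (5) is immediate for $n=0,1$. For $n\ge2$ and $z\in C_n$, (ii) and (19) give
$$\langle z-x_n,J_\varphi u-J_\varphi x_n\rangle=\mu_n\big(\langle z,b_{n-1}\rangle-l_{n-1}\big)+\langle z-x_n,\zeta_n\rangle\le0.$$
So $\{x_n\}$ is the sequence generated by (1)–(2). By (ii), it converges strongly to $le$, where $l=\lim l_n$. For large $n$,
$$g(le)\ge\kappa_n(\delta+l-l_n)>0.$$
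Thus the limit is not a minimizer. The final assertion of the theorem follows from this and Theorem 11. ∎

**Remark 18.** By De Bernardi and Somaglia [14, Corollary 3.9], $\ell^2$ has an equivalent smooth, strictly convex Kadec–Klee norm that is not WLUR. Theorem 17 shows that these three properties do not suffice for the conclusion of [1, Theorem 28], even for a single proximal mapping. On the other hand, [15, Theorem 3.4] gives a smooth WLUR norm on $\ell^2$ that is not LUR, and the weak convergence in Theorem 11 applies to it.

We do not claim that (S) is necessary for null sequences in every space. The necessity in Theorem 15(a) is proved for the gauge $t^{p-1}$ and the class of all maximal monotone operators. We have not determined the corresponding threshold for subdifferentials alone.
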